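# How Far Can the Largest Covariance Statistic Exceed the Largest Variance Statistic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-sample procedure of Cai, Liu, and Xia thresholds squared standardized differences of variances at $2\log p$ and those of covariances at $4\log p$. Strong correlation lowers both null maxima. This article asks what becomes of the factor 2 between them. For every correlation matrix, the largest covariance statistic is shown to be at most $3/2+\sqrt2\approx2.914$ times the largest variance statistic, up to $o_P(\log p)$. The constant is sharp, and every ratio between 1 and this constant occurs. For stationary variables the bound improves to 2, however strong the dependence. Thresholds for support recovery follow. The proofs use spin glass interpolation, together with a selection argument that makes it available on an arbitrary configuration space.

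KEY WORDS: Arbitrary dependence; Gaussian comparison; Maximum statistic; Spin glass; Support recovery.

## 1. INTRODUCTION

Sparse differences between two large covariance matrices are commonly sought entry by entry. Cai, Liu, and Xia (2013), hereafter CLX, standardize each entry of the difference of the sample covariance matrices and test with the largest square, $M_n$. To locate the differences, they threshold the diagonal at $2\log p$ and the other entries at $4\log p$. Under weak dependence these are the sizes of the two null maxima, as for the largest sample correlation in Jiang (2004). The factor 2 comes from counting $p^2$ statistics against $p$.

Counting no longer determines the maxima when the variables are strongly correlated. Limit laws are known for particular structures, such as equicorrelated and autoregressive populations; see Fan and Jiang (2019), Jiang and Pham (2023), and Heiny et al. (2026). The bootstrap of Chang et al. (2017) calibrates $M_n$ under general dependence, but does not describe the size of its critical value.

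Write $D_n$ for the largest diagonal statistic. If $p$ correlated variables behaved like some smaller number of independent ones, then $M_n$ would still be close to $2D_n$. Is that so, and if not, how large can $M_n/D_n$ be?

We show that the factor 2 can fail, and determine its replacement. Under the null hypothesis, with no condition on the correlations,

$$M_n\le c_*D_n+o_P(\log p),\qquad c_*=\tfrac32+\sqrt2,$$

and no smaller constant works. The extremal example joins a large group of highly correlated variables to a small group of independent ones. For stationary variables, by contrast, the bound holds with the constant 2.

Section 2 defines the statistics and gives the example. Section 3 states the results and compares them with earlier work. Section 4 treats support recovery, Section 5 discusses limitations, and Section 6 contains the proofs.

## 2. THE TWO MAXIMA

Consider independent iid samples $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ in $\mathbb R^p$, with covariance matrices $\Sigma_1=(\sigma_{ij1})$ and $\Sigma_2=(\sigma_{ij2})$. Let $\hat\sigma_{ij1}$ and $\hat\theta_{ij1}$ be the empirical mean and variance of the products $(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)$, and let $\theta_{ij1}$ be the population counterpart of $\hat\theta_{ij1}$. With the same notation for the second sample, put

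$$M_{ij}=\frac{(\hat\sigma_{ij1}-\hat\sigma_{ij2})^2}{\hat\theta_{ij1}/n_1+\hat\theta_{ij2}/n_2},\qquad M_n=\max_{i\le j}M_{ij},\qquad D_n=\max_iM_{ii}.$$

Let $R=(\rho_{ij})$ be the correlation matrix of the first population, and choose unit vectors $v_i$ with $\langle v_i,v_j\rangle=\rho_{ij}$. Let $W=(N+N^{\mathsf T})/\sqrt2$, where $N$ has iid standard normal entries. The field $G_{ij}=v_i^{\mathsf T}Wv_j$ has covariance

$$EG_{ij}G_{kl}=\rho_{ik}\rho_{jl}+\rho_{il}\rho_{jk}.\tag{1}$$

Set $L=\log p$ and

$$A_p=E\max_iG_{ii},\qquad B_p=E\max_{i,j}\frac{G_{ij}}{(1+\rho_{ij}^2)^{1/2}}.$$

Under $H_0:\Sigma_1=\Sigma_2$, Lemma 1 below approximates $D_n$ by $A_p^2/2$ and $M_n$ by $B_p^2$.

**Example.** Fix $0<\rho<1$. Let $\lfloor p^{1-\rho^2}\rfloor$ variables be uncorrelated with all others, and let the rest have common correlation $\rho$. The diagonal maxima of the two groups agree to first order, and $A_p\sim2\{(1-\rho^2)L\}^{1/2}$.

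For $i$ in the large group and $j$ in the small one, $G_{ij}$ has the representation $\sqrt\rho\,\eta_j+\sqrt{1-\rho}\,\eta_{ij}$, with independent standard normal $\eta$'s. Choosing first $j$ and then $i$ gives

$$B_p\ge\{2\rho(1-\rho^2)L\}^{1/2}+\{2(1-\rho)L\}^{1/2}-o(\sqrt L).$$

Hence

$$\liminf\frac{2B_p^2}{A_p^2}\ge\Big(\sqrt\rho+\frac1{\sqrt{1+\rho}}\Big)^2.\tag{2}$$

At $\rho=1/2$, $D_n$ is about $1.5\log p$, while $M_n$ exceeds $3.48\log p$ with probability tending to one. As $\rho\uparrow1$, the right side of (2) tends to $c_*$.

## 3. THEORETICAL ANALYSIS

### 3.1 Assumptions

Let $n=\max(n_1,n_2)$. Limits are taken as $n,p\to\infty$, and $R$ may change arbitrarily with $p$. We assume throughout:

**(A1)** $n_1\asymp n_2$, $\log p=o(n^{1/5})$, and the standardized coordinates of both populations have uniformly bounded sub-Gaussian norms.

**(A2)** Each population has the same central fourth moments as the normal distribution with its covariance matrix.

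These are Conditions (C2) and (C3) of CLX with kurtosis parameter one. Their dependence condition (C1) is dropped, and $R$ may be singular.

### 3.2 The Sharp Constant

**Theorem 1.** Under $H_0$, for every sequence of correlation matrices,

$$D_n\le M_n\le\big(\tfrac32+\sqrt2\big)D_n+o_P(\log p).$$

In Gaussian form, $B_p\le\frac{1+\sqrt2}2A_p+o(\sqrt{\log p})$ uniformly over all sets of $p$ unit vectors.

Neither constant can be improved.

**Theorem 2.** For every $c\in(1,c_*)$ there are normal populations satisfying $H_0$, with the eigenvalues of $R$ bounded away from zero, such that $A_p^2\asymp\log p$ and $M_n/D_n\to c$ in probability.

Call a permutation of the variables an *automorphism* if it preserves $R$. Call $R$ *reversible* if any two variables are interchanged by some automorphism. Stationary fields on discrete tori are reversible, as are models made of identical equicorrelated blocks.

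**Theorem 3.** Under $H_0$, if $R$ is Toeplitz or reversible, then

$$\max_{i,j}\,(1+\rho_{ij}^2)M_{ij}=2D_n+o_P(\log p).\tag{3}$$

In particular, $M_n\le2D_n+o_P(\log p)$. If $R$ is Toeplitz and $\max_{|i-j|\ge p/3}|\rho_{ij}|\to0$, then $M_n=2D_n+o_P(\log p)$.

For unit variances, (3) says that the largest entry of $|\hat\Sigma_1-\hat\Sigma_2|$ is attained, to first order, on the diagonal.

*Remark 1.* Suppose instead that both populations satisfy (C3) of CLX with a fixed kurtosis parameter $\kappa>1$. The Gaussian counterpart of the standardized entry is then

$$\frac{\sqrt\kappa\,G_{ij}+\sqrt{\kappa-1}\,\rho_{ij}\eta}{\{\kappa+(2\kappa-1)\rho_{ij}^2\}^{1/2}},$$

where $\eta$ is a single independent standard normal variable, whose contribution is negligible. The coefficient of $G_{ij}$ is no larger than before, and it is unchanged for the entries used in (2). The statistic $D_n$ shrinks by the factor $2\kappa/(3\kappa-1)$. The sharp constant is therefore $c_*(3\kappa-1)/(2\kappa)$.

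### 3.3 Comparison with Earlier Results

For the entries between two uncorrelated groups, each with nonnegative correlations, the inequalities of Chevet and Slepian give the constant 4; see Gordon (1985). We know of no earlier sharp comparison for general $R$.

In spin glass language, $A_p$ is the ground state energy of a two-spin model on $\{v_i\}$, and $B_p$ is that of a bipartite model. Bates and Sohn (2025) bounded balanced multi-species models from below by single-species models. Chen, Issa, and Mourrat (2026) proved equality for centered Ising spins. Theorem 3 is a relative of that equality. Chen, Ho, and Issa (2026) established concavity in the covariance for transitive systems, and transitivity is also exploited in "Interpolation Is All You Need" (2026).

Theorem 1 concerns sets with neither a product structure nor a transitive symmetry, and the example shows that the equality then fails. Proposition 1 replaces symmetry by passing to a subset. It rests on a convexity property of the Gaussian disorder akin to those used in the works just cited.

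## 4. SUPPORT RECOVERY

Theorem 1 turns a quantity computed from a $p$-dimensional normal vector into a threshold for all entries. Let $Z\sim N(0,(\rho_{ij}^2))$ and

$$\delta=\limsup\,(E\max_iZ_i)^2/\log p\in[0,2].$$

**Corollary 1.** Suppose that $\max_{i,j}|\sigma_{ij1}-\sigma_{ij2}|/(\sigma_{ii1}\sigma_{jj1})^{1/2}\to0$, and fix $\tau>c_*\delta$. If every nonzero difference satisfies

$$\frac{|\sigma_{ij1}-\sigma_{ij2}|}{(\theta_{ij1}/n_1+\theta_{ij2}/n_2)^{1/2}}\ge2\sqrt{\tau\log p},$$

then $\{(i,j):M_{ij}\ge\tau\log p\}$ equals the support of $\Sigma_1-\Sigma_2$ with probability tending to one. For Toeplitz or reversible $R$, any $\tau>2\delta$ suffices.

At $\tau=4$ the signal condition is that of Theorem 5 of CLX. The corollary lowers it when $\delta<4/c_*\approx1.37$, and for stationary variables whenever $\delta<2$. By (2), any smaller universal multiplier than $c_*$ produces false discoveries under some null distribution.

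## 5. DISCUSSION

The results are of first order. They do not calibrate a test at an exact level, and the compactness argument gives no rate for the remainder. They control the ratio $M_n/D_n$ when $D_n$ is of order $\log p$. This holds, for example, whenever some $p^\varepsilon$ of the variables have mutual correlations bounded away from $\pm1$. We have not shown that the remainder can be replaced by $o_P(D_n)$ for every diverging $D_n$.

The field (1) also governs the error of a single sample covariance matrix, so the same constants apply to the one-sample problem.

## 6. PROOFS

We use two standard facts about centered Gaussian vectors with bounded variances.

**(F1)** The maximum is within $O_P(1)$ of its mean. The expected maximum over a union of $N$ sets exceeds the largest of the $N$ expected maxima by $O(\sqrt{\log N})$. In particular, absolute values cost $O(1)$.

**(F2)** By the Sudakov–Fernique inequality, larger increments give a larger expected maximum. Consequently, changing the covariances of $O(p^2)$ variables by at most $\varepsilon$ changes the expected maximum by $O(\sqrt{\varepsilon L})$.

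### 6.1 Technical Lemmas

**Lemma 1.** Under $H_0$, up to errors $o_P(L)$,

$$M_n=B_p^2,\qquad D_n=A_p^2/2,\qquad\max_{i,j}\,(1+\rho_{ij}^2)M_{ij}=(E\max_{i,j}G_{ij})^2.$$

*Proof.* Assume zero means and unit variances. Then $\theta_{ij1}=\theta_{ij2}=1+\rho_{ij}^2$. Lemma 3 of CLX gives $\max_{i,j,l}|\hat\theta_{ijl}/\theta_{ijl}-1|\to0$ in probability. Omitting the sample means changes the standardized entries by $O_P(L/\sqrt n)$ uniformly.

What remains is a normalized sum of independent centered vectors with uniformly subexponential entries, and each coordinate of the sum has variance one. By Theorem 2.1 of Chernozhukov et al. (2022), each of the three maxima is within Kolmogorov distance $O(\{\log^5(pn)/n\}^{1/4})$ of its Gaussian analogue. By (A2), the Gaussian vector is $G_{ij}/(1+\rho_{ij}^2)^{1/2}$. Apply (F1). □

The next lemma is a form of the inequality $\mathcal W(S+T)\le\mathcal W(S)\mathcal W(T)$ for the Wills functional, which appears in Mourtada (2023, Section 5.2). We include a proof for completeness.

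**Lemma 2.** Let $g,\tilde g$ be jointly Gaussian standard normal vectors with $Eg\tilde g^{\mathsf T}=rI$. For $\mu>0$, put $Y_{ij}=\mu\langle g,v_i\rangle+\mu\langle\tilde g,v_j\rangle-\mu^2r\rho_{ij}$. Then

$$Ee^{\max_{i,j}Y_{ij}}\le\big(Ee^{\mu\max_i\langle g,v_i\rangle}\big)^2.$$

*Proof.* For $\gamma>1$, let $\Psi=(\sum e^{\gamma Y_{ij}})^{1/\gamma}$ and $\pi_{ij}=e^{\gamma Y_{ij}}/\Psi^\gamma$. Gaussian interpolation gives

$$\frac d{dr}E\Psi=\frac{\mu^2(\gamma-1)}2E\Big[\Psi\sum_{i,j,k,l}\pi_{ij}\pi_{kl}\Delta\Big],\qquad\Delta=\rho_{ij}+\rho_{kl}-\rho_{il}-\rho_{kj}.$$

Interchanging $j$ and $l$ reverses the sign of $\Delta$, and $\pi_{il}\pi_{kj}=\pi_{ij}\pi_{kl}e^{\gamma\mu^2r\Delta}$. The sum therefore equals $\frac12\sum\pi_{ij}\pi_{kl}\Delta(1-e^{\gamma\mu^2r\Delta})$, whose product with $r$ is nonpositive. Thus $E\Psi$ is largest at $r=0$. Let $\gamma\to\infty$. □

Let $\psi$ be a convex 1-Lipschitz function and $\mathsf B$ a Brownian motion. For a step function $\nu\ge0$ on $[0,1]$, define $\mathcal I(\nu)$ by integrating the increments out of $\psi(\mathsf B_1)$, from the last interval to the first. On an interval where $\nu=\nu_k$, apply $Y\mapsto\nu_k^{-1}\log Ee^{\nu_kY}$, read as $EY$ if $\nu_k=0$. The following argument is adapted from Auffinger and Chen (2015).

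**Lemma 3.** For each constant $\mu>0$ there is $q\in[0,1]$ such that, for all nondecreasing $\nu$,

$$\mathcal I(\nu)-\frac q2\int_0^1\nu\ \ge\ \mathcal I(\mu)-\frac q2\mu.$$

*Proof.* Give a path $\mathsf X$ the density proportional to $e^{\mu\psi(\mathsf X_1)}$ with respect to Wiener measure. By Girsanov's theorem, $\mathsf X_s=\mathsf B_s+\mu\int_0^su$, where $\mathsf B$ is a Brownian motion and $u_s=E[\nabla\psi(\mathsf X_1)\mid\mathcal F_s]$. Computing the relative entropy gives

$$\mathcal I(\mu)=E\psi(\mathsf X_1)-\frac\mu2\int_0^1E|u_s|^2ds.$$

The variational inequality of Boué and Dupuis (1998), applied on each interval in turn, gives

$$\mathcal I(\nu)\ge E\psi\Big(\mathsf B_1+\int_0^1\nu u\Big)-\frac12\int_0^1\nu(s)E|u_s|^2ds.$$

Bound $\psi$ from below by its tangent at $\mathsf X_1$, and use $E\langle u_1,u_s\rangle=E|u_s|^2$. This yields

$$\mathcal I(\nu)\ge\mathcal I(\mu)+\frac12\int_0^1(\nu(s)-\mu)E|u_s|^2ds.$$

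Both factors in the integral are nondecreasing. Chebyshev's integral inequality proves the claim with $q=\int_0^1E|u_s|^2ds$. □

Fix an integer $K\ge2$. Let $(w_\alpha)$, $\alpha\in\mathbb N^{K-1}$, be the weights of the Ruelle probability cascade with parameters $1/K,\dots,(K-1)/K$. Write $\alpha|k$ for the ancestor of $\alpha$ at depth $k$, and $\alpha\wedge\alpha'$ for the depth of the last common ancestor. Attach independent standard normal vectors to all vertices, including the root. Let $z^\alpha=(z_0,\dots,z_{K-1})$ list those on the path to $\alpha$.

Given a Lipschitz function $\Phi_{K-1}(z)$, define

$$\Phi_{k-1}=\frac Kk\log E_{z_k}e^{k\Phi_k/K}\quad(1\le k<K),\qquad\mathcal Z=\sum_\alpha w_\alpha e^{\Phi_{K-1}(z^\alpha)}.$$

The following properties are standard; see Panchenko (2013, Chapters 2 and 4).

**Lemma 4.**

(a) $E\log\mathcal Z=E\Phi_0(z_0)$, and $E|\log\mathcal Z-\Phi_0(z_0)|$ is bounded in terms of $K$ alone.

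(b) Sample leaves independently with probabilities $w_\alpha e^{\Phi_{K-1}(z^\alpha)}/\mathcal Z$, and average over all randomness. Then $\alpha\wedge\alpha'$ is uniform on $\{0,\dots,K-1\}$. Also, $z^\alpha$ has density $\exp\{\sum_{k\ge1}(k/K)(\Phi_k-\Phi_{k-1})\}$ with respect to the standard normal law.

For a $3\times3$ matrix $Q$, consider the countable family of functions

$$P(Q)=\prod_{j=1}^J\mathbf b_j^{\mathsf T}Q^{\circ d}\,\mathbf b_j,\qquad J,d\ge1,\quad\mathbf b_j\in\mathbb Q^3,\quad\|\mathbf b_j\|_1\le1,\tag{4}$$

where $Q^{\circ d}$ is the entrywise power. The last lemma is the synchronization theorem of Panchenko (2018a, Theorem 3; 2018b, Section 5).

**Lemma 5.** Let $(Q_{\ell\ell'})_{\ell,\ell'\ge1}$ be a bounded random Gram array of $3\times3$ blocks. Suppose that its diagonal blocks equal one nonrandom matrix and that its law is invariant under finite permutations of the indices. Suppose also that

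$$E\,\varphi P(Q_{1,N+1})=\frac1NE\varphi\;EP(Q_{12})+\frac1N\sum_{\ell=2}^NE\,\varphi P(Q_{1\ell})\tag{5}$$

for every $N$, every $P$ in (4), and every continuous function $\varphi$ of $(Q_{\ell\ell'})_{\ell,\ell'\le N}$. Then $Q_{12}=\Pi(\operatorname{tr}Q_{12})$ almost surely. Here $\Pi$ is a nonrandom continuous map into the symmetric positive semidefinite matrices, nondecreasing in the semidefinite order.

### 6.2 Selection of a Synchronized Subset

For pairs $\omega=(i,j)$, $\omega'=(k,l)$ and leaves $\alpha,\alpha'$, put

$$C=\begin{pmatrix}\rho_{ik}&\rho_{il}\\\rho_{jk}&\rho_{jl}\end{pmatrix},\qquad Q=\operatorname{diag}\Big(C,\frac{1+\alpha\wedge\alpha'}K\Big).$$

Call a centered Gaussian field $U(\omega,\alpha)$ *admissible* if its covariance is $\sum_{k\le\alpha\wedge\alpha'}\Gamma^{(k)}(C)$, where the $\Gamma^{(k)}$ are fixed continuous functions defining positive semidefinite kernels. Such a field can be realized as a linear function of $z^\alpha$. Sums and products of admissible covariances are admissible. Each $P$ in (4) is therefore the covariance of an admissible field $U_P$, and $|P|\le1$.

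Choose $c_P>0$ with $\sum c_P^2\le1$, unchanged when the first two coordinates of all the $\mathbf b_j$ are interchanged. Fix $\beta>0$ and finitely many admissible fields $U_e$ with covariances $\Gamma_e$. Take all fields independent. For $t_e\in[0,4]$, $s_P\in[0,2]$, and a nonempty set $S$ of pairs, define

$$H=\sqrt L\Big(\beta\sum_e\sqrt{t_e}\,U_e+\sum_Ps_Pc_PU_P\Big),$$

$$F_p(t,s;S)=\frac1{\beta L}E\log\sum_\alpha w_\alpha\sum_{\omega\in S}e^{H(\omega,\alpha)}.$$

Let $\mathbb E$ denote expectation over the disorder and over independent draws of $(\omega,\alpha)$ from the associated Gibbs measure. Let $Q_{\ell\ell'}$ be the overlap of draws $\ell$ and $\ell'$. Gaussian integration by parts gives

$$\partial_{t_e}F_p=\frac\beta2\,\mathbb E\{\Gamma_e(Q_{11})-\Gamma_e(Q_{12})\},\qquad0\le\partial_{s_P}F_p\le\frac{s_Pc_P^2}\beta.\tag{6}$$

Unless stated otherwise, $s\equiv1$. By (6), the fields $U_P$ then increase $F_p$ by an amount between $0$ and $1/\beta$.

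Call a set of pairs *invariant* if every automorphism of $R$ preserves it.

**Proposition 1.** Let $T_p$ be nonempty invariant sets on which $\rho_{ij}\to r$ uniformly. Let $V_p$ be uniformly bounded functions of the nonempty subsets of $T_p$ such that, uniformly,

$$V_p(S\cup S')\le\max\{V_p(S),V_p(S')\}+o(1).\tag{7}$$

Then, along a subsequence, there are nonempty invariant sets $S_p\subset T_p$ with the following properties.

(i) $\liminf V_p(S_p)\ge v$, where $v=\limsup V_p(T_p)$ is taken along the original sequence.

(ii) For any sequence of parameters $t=t(p)$, every limit law of $Q_{12}$ for the system on $S_p$ is supported on a totally ordered set of symmetric positive semidefinite matrices.

The usual perturbation argument gives (ii) only for most parameter values. We need it for all of them, because an interpolation path will be chosen adaptively.

*Proof. Step 1: a minimal limit.* The parameter space is compact and metrizable in the product topology. By (6), the functions $F_p(\cdot\,;S)$ are uniformly bounded and equicontinuous.

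Let $\mathcal F$ consist of their uniform limits along subsequences of invariant sets satisfying (i). This class is nonempty, and it is closed by a diagonal argument. It is therefore compact. Choose $f\in\mathcal F$ minimizing the integral against a probability measure of full support, and let $S_p$ realize $f$. Every member of $\mathcal F$ lying below $f$ equals $f$.

*Step 2: differentiability.* Fix $t$ and $P$, and put $Y=\sqrt L\,c_PU_P$. For $|y|\le1$, let $\phi(y)$ be the value of $\beta f$ when $s_P=1+y$ and the other coordinates of $s$ equal one. The function $\phi$ is convex. We show that it is differentiable at zero.

Apply Lemma 4 with $\Phi_{K-1}(z)=\log\sum_{\omega\in S_p}e^{H(\omega,z)}$. Under $\mathbb E$, the pair $(\omega,z^\alpha)$ has density

$$\exp\Big\{H(\omega,z)-\frac1K\sum_{k=0}^{K-1}\Phi_k(z)\Big\}$$

with respect to counting measure times the standard normal law. The function $H$ is linear in $z$, and each $\Phi_k$ is convex by Hölder's inequality. Given $\omega$, the density of $z^\alpha$ relative to the normal law is thus log-concave.

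The function $Y$ is linear in $z$, with squared gradient at most $L$. The inequality of Brascamp and Lieb (1976) bounds its variance by $L$ under this conditional law and under all its linear tilts. Hence

$$\mathbb E[e^{yY}\mid\omega]\le\exp\{y\bar Y(\omega)+y^2L/2\},\qquad\bar Y(\omega)=\mathbb E[Y\mid\omega].\tag{8}$$

For a real number $c$, split $S_p$ into $\{\bar Y\le cL\}$ and $\{\bar Y>cL\}$. Both parts are invariant, because automorphisms preserve the joint law of the fields. By (7), one part $S_p'$ satisfies (i) along a further subsequence. By Step 1, $F_p(\cdot\,;S_p')$ also tends to $f$.

The shifted partition function on $S_p'$, divided by the unshifted one on $S_p$, is the Gibbs average of $1_{S_p'}e^{yY}$. Jensen's inequality and (8) therefore give

$$\phi(y)-\phi(0)\le\limsup\frac1L\log\mathbb E[1_{S_p'}e^{yY}]\le cy+\frac{y^2}2.$$

This holds for $y\ge0$ if $S_p'$ is the first part, and for $y\le0$ if it is the second. So every $c$ satisfies $\phi'(0+)\le c$ or $\phi'(0-)\ge c$. The two derivatives must agree.

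*Step 3: the identities (5).* We follow Panchenko (2010). Pass to a subsequence on which $t(p)\to t$ and the overlap array converges in law. Since $\Phi_0$ is $O(\sqrt L)$-Lipschitz, Lemma 4(a) shows that the log partition functions fluctuate by $O_P(\sqrt L)$. The Gibbs average of $e^{yY}$ is therefore $\exp[L\{\phi(y)-\phi(0)+o_P(1)\}]$.

Chernoff's bound and Step 2 imply that $Y/L\to\phi'(0)$ in $\mathbb E$-probability. Integration by parts gives $\mathbb EY^2\le L+2L\,\mathbb E|Y|$, so the convergence also holds in mean. With $Y$ evaluated at the first draw, another integration by parts gives

$$\frac1L\mathbb E\,\varphi Y=c_P^2\,\mathbb E\,\varphi\Big\{\sum_{\ell=1}^NP(Q_{1\ell})-NP(Q_{1,N+1})\Big\}.$$

The left side equals $\phi'(0)\mathbb E\varphi+o(1)$, and $Q_{11}$ tends to a nonrandom matrix. Comparison with the case $\varphi=1$, $N=1$ gives (5) in the limit. Lemma 5 proves (ii). □

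### 6.3 Proof of Theorem 1

Both maxima will be compared with

$$\lambda_p(m;S)=\frac1{mL}\log E\exp\Big(m\sqrt L\max_{i\in S}\langle g,v_i\rangle\Big),\qquad m>0,$$

where $g$ is standard normal. Write $\lambda_p(m)$ when $S=\{1,\dots,p\}$. Note that $0\le\lambda_p(m;S)\le1/m+m/2$.

The first comparison uses cascade fields as in Mourrat (2021), and an adaptive path in the spirit of Barbier and Macris (2019).

**Proposition 2.** If $A_p/\sqrt L\to a$, then

$$\limsup\lambda_p(m)\le\max\Big\{\frac a{\sqrt2},\frac{a+m}2\Big\}.$$

*Proof.* Take $T_p=\{(i,i):i\le p\}$ and $V_p=\lambda_p(m;\cdot)$, which satisfies (7). Use the field $G_{ii}$ with parameter $t$. For $0\le k<K$, use the field $\langle g_{\alpha|k},v_i\rangle$ with parameter $h_k$, where the $g$'s are independent standard normal vectors. Let $S_p$ be given by Proposition 1.

Apply Lemma 3 to $\psi(g)=\max_{i\in S_p}\langle g,v_i\rangle$ and $\mu=m\sqrt L$. Pass to a subsequence on which the resulting numbers $q_p$ converge to $q$. Put

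$$h=2(1+q),\qquad\tilde F(t,\mathbf h)=F_p(t,\mathbf h;S_p)-\frac{q\beta}2\sum_k\frac kKh_k.$$

Write $x$ for the correlation between the two sampled variables. Let $x_k=x$ if $\alpha\wedge\alpha'\ge k$, and let $x_k=q$ otherwise. By (6) and Lemma 4(b),

$$\mathcal D_k:=\partial_t\tilde F-h\,\partial_{h_k}\tilde F=\beta\,\mathbb E\{1-x^2-(1+q)(1-x_k)\}.$$

We claim that, uniformly in $(t,\mathbf h)$,

$$\max_k\mathcal D_k\ge-\beta/K-o(1).\tag{9}$$

It suffices to check this for each limit law in Proposition 1(ii). Under such a law, $x\in[0,1]$ and the support of $(x,\alpha\wedge\alpha')$ is totally ordered. Let $k$ be the least depth at which the support contains a point with $x>q$, or let $k=K-1$ if there is none.

At smaller depths, the integrand of $\mathcal D_k/\beta$ is $q^2-x^2\ge0$. At larger depths, it is $(1-x)(x-q)\ge0$. At depth $k$, which has probability $1/K$, it is at least $-1$. This proves (9).

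Start at $(t,\mathbf h)=(1,0)$. In each of $N$ steps, decrease $t$ by $1/N$ and increase by $h/N$ the coordinate $h_k$ that maximizes $\mathcal D_k$. For fixed $p$, the function $\tilde F$ is continuously differentiable on the closed parameter box. Letting $N\to\infty$ therefore produces $\mathbf h$ with $\sum h_k=h$ and

$$\tilde F(0,\mathbf h)\le\tilde F(1,0)+\frac\beta K+o(1)\le a+\frac2\beta+\frac\beta K+o(1).\tag{10}$$

The last step bounds a sum of at most $p$ terms by $p$ times the largest, and removes the fields $U_P$.

For a lower bound, remove the fields $U_P$ and keep only the largest term of the sum over $S_p$. Lemma 4(a) gives $F_p(0,\mathbf h;S_p)\ge(h/L)^{1/2}\mathcal I(\nu)$, where $\nu$ takes the value $(k/K)\beta\sqrt{hL}$ on consecutive intervals of length $h_k/h$. By Lemma 3,

$$\tilde F(0,\mathbf h)\ge\sqrt h\,\{\lambda_p(m;S_p)-qm/2\}-o(1).\tag{11}$$

Combining (10), (11), and Proposition 1(i), we obtain

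$$\limsup\lambda_p(m)\le\frac{a+2/\beta+\beta/K}{\sqrt{2(1+q)}}+\frac{qm}2.$$

The right side is convex in $q$, so it is at most its larger value at $q=0$ or $q=1$. Let $K\to\infty$ and then $\beta\to\infty$. □

The second comparison is an interpolation of the type introduced by Guerra (2003).

**Proposition 3.** Let $T_p$ be nonempty invariant sets on which $\rho_{ij}\to r$ uniformly. For every $m>0$,

$$\limsup\frac{E\max_{T_p}G_{ij}}{\sqrt L}\le2\limsup\lambda_p(m)-\frac m2(1-r^2).$$

*Proof.* Let $V_p(S)=E\max_SG_{ij}/\sqrt L$, which satisfies (7) by (F1). Take $\beta=mK$ and

$$U_1=G_{ij}+\sqrt{1+r^2}\,\eta_{\alpha|1},\qquad U_2=\langle g_{\alpha|1},v_i\rangle+\langle\tilde g_{\alpha|1},v_j\rangle.$$

Here the $\eta$'s are independent standard normal variables, and the pairs $(g,\tilde g)$ are independent copies of the pair in Lemma 2. Choose $S_p$ by Proposition 1. The covariances satisfy

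$$\Gamma_1-\Gamma_2=\begin{cases}C_{11}C_{22}+C_{12}C_{21},&\alpha\wedge\alpha'=0,\\(1-C_{11})(1-C_{22})+(r-C_{12})(r-C_{21}),&\alpha\wedge\alpha'\ge1.\end{cases}$$

This difference is $o(1)$ at $Q_{11}$. It is nonnegative whenever $C$ is symmetric and positive semidefinite with diagonal entries at most one. Integrating (6) along $(t,1-t)$ gives

$$F_p(1,0;S_p)\le F_p(0,1;S_p)+o(1).$$

By Lemma 4(a), the left side is at least $V_p(S_p)+m(1+r^2)/2$. Since $|S_p|\le p^2$, the same lemma gives

$$F_p(0,1;S_p)\le\frac1{mL}\log E\exp\Big[m\sqrt L\max_{S_p}\{\langle g,v_i\rangle+\langle\tilde g,v_j\rangle\}\Big]+\frac3\beta.$$

On $S_p$ we have $r\rho_{ij}=r^2+o(1)$. Lemma 2 with $\mu=m\sqrt L$ therefore bounds the right side by $2\lambda_p(m)+mr^2+3/\beta+o(1)$. Use Proposition 1(i) and let $K\to\infty$. □

We can now prove Theorem 1. It suffices to consider a subsequence on which $A_p/\sqrt L\to a$ and $B_p/\sqrt L\to b$.

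Divide $[-1,1]$ into $\lceil L\rceil$ equal intervals, and group the pairs according to the interval containing $\rho_{ij}$. Each group is invariant. By (F1), one group $T_p$ attains $B_p$ up to $o(\sqrt L)$. Along a further subsequence its interval shrinks to a point $r$. Put $\zeta=\sqrt{1+r^2}$, so that $E\max_{T_p}G_{ij}/\sqrt L\to b\zeta$.

Fix $a'>a$ and take $m=(\sqrt2-1)a'$. Proposition 2 gives $\limsup\lambda_p(m)\le a'/\sqrt2$. With $\gamma=(\sqrt2-1)/2$, Proposition 3 gives

$$b\zeta\le\sqrt2\,a'-\frac m2(2-\zeta^2)=a'(1+\gamma\zeta^2)\le a'(1+\gamma)\zeta.$$

The last inequality holds because $(\zeta-1)(\gamma\zeta-1)\le0$ for $1\le\zeta\le\sqrt2$. Hence $b\le(1+\sqrt2)a/2$, or $b^2\le c_*a^2/2$. Lemma 1 completes the proof. □

### 6.4 Proofs of the Other Results

*Proof of Theorem 2.* Let $R^{(1)}$ be the matrix of the example, and let $R^{(0)}$ have all off-diagonal entries equal to $\rho$.

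For $R^{(0)}$, write $v_i=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_i$. Then $A_p\sim2\{(1-\rho^2)L\}^{1/2}$. For $i\ne j$, the variable $G_{ij}-\rho W_{00}$ has variance $1-\rho^2$, so $E\max_{i\ne j}G_{ij}\le2\{(1-\rho^2)L\}^{1/2}$. Therefore

$$\limsup2B_p^2/A_p^2\le2/(1+\rho^2).$$

By this bound and (2), we can fix $\rho<1$ so that $2B_p^2/A_p^2$ is eventually below $c$ for $R^{(0)}$ and above $c$ for $R^{(1)}$. By continuity, some convex combination of the two matrices has ratio exactly $c$. Its eigenvalues are at least $1-\rho$. Its off-diagonal entries lie in $[0,\rho]$, so $A_p^2\asymp L$ by (F2). Apply Lemma 1. □

*Proof of Theorem 3.* For (3), it is enough to show that

$$E\max_{i,j}G_{ij}\le A_p+o(\sqrt L).\tag{12}$$

First let $R$ be reversible. As in Section 6.3, reduce to an invariant set $T_p$ on which $\rho_{ij}\to r$. Apply Proposition 1 with $V_p$ as in Proposition 3, with $U_1=G_{ij}$, and with $U_2$ an independent copy of $(G_{ii}+G_{jj})/2$. Then

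$$\Gamma_2-\Gamma_1=\tfrac12\{(C_{11}-C_{22})^2+(C_{12}-C_{21})^2\},\tag{13}$$

which vanishes at $Q_{11}$.

Since $S_p$ is invariant and $R$ is reversible, $S_p$ is closed under $(i,j)\mapsto(j,i)$. This reversal preserves the law of $H$, by the choice of the $c_P$. The support of any limit law of $Q_{12}$ is therefore closed under interchanging the first two rows and columns.

That operation preserves the trace, and comparable matrices with equal traces are equal. Proposition 1(ii) thus forces $C_{11}=C_{22}$ and $C_{12}=C_{21}$ in the limit. By (6) and (13),

$$V_p(S_p)\le F_p(1,0;S_p)=F_p(0,1;S_p)+o(1)\le A_p/\sqrt L+3/\beta+o(1).$$

Letting $\beta\to\infty$ proves (12).

Now let $R$ be Toeplitz. By the Carathéodory–Toeplitz theorem, its entries extend to a positive semidefinite sequence $(r_k)_{k\in\mathbb Z}$. With $N=\lceil L\rceil$, the tapered sequence $r_k\{1-|k|/(Np)\}_+$ is also positive semidefinite. Its periodization defines a circulant correlation matrix of order $2Np$, which is reversible through the maps $k\mapsto i+j-k$.

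Each block of $p$ consecutive variables has correlations within $1/N$ of $R$, and $2N$ such blocks cover the circle. By (F1) and (F2), passing to the circulant increases $A_p$ by at most $o(\sqrt L)$ and decreases $E\max G_{ij}$ by at most $O(1)$. Since $\log(2Np)\sim L$, (12) follows.

For the last assertion, let $I_1$ and $I_2$ be the first and last $\lfloor p/3\rfloor$ indices. By (13), the field $G_{ij}$ has larger increments than $(G_{ii}+G_{jj})/2$. Stationarity, (F1), and (F2) give

$$E\max_{I_1\times I_2}G_{ij}\ge E\max_{I_1}G_{ii}\ge A_p-O(1).$$

On $I_1\times I_2$ we have $\rho_{ij}\to0$ uniformly. Hence $B_p\ge A_p-o(\sqrt L)$, and Lemma 1 applies. □

*Proof of Corollary 1.* Center each difference $\hat\sigma_{ij1}-\hat\sigma_{ij2}$ at $\sigma_{ij1}-\sigma_{ij2}$, and repeat the proof of Lemma 1. The resulting Gaussian covariances differ from those under $H_0$ by $o(1)$ uniformly. Also $A_p=\sqrt2\,E\max_iZ_i$.

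Fix $\tau'\in(c_*\delta,\tau)$. By (F2) and Theorem 1, all centered standardized entries are at most $\sqrt{\tau'L}$ in absolute value, with probability tending to one. The zero entries then fall below the threshold. The nonzero entries satisfy

$$\sqrt{M_{ij}}\ge\{2\sqrt\tau-\sqrt{\tau'}-o_P(1)\}\sqrt L$$

uniformly, and so exceed it. For Toeplitz or reversible $R$, use (12) in place of Theorem 1. □
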